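# Approximating Completely Random Measures with Independent Terms of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series representations of a completely random measure (CRM) have one atom per term, but their terms are dependent. Superposition representations have independent terms, but of unbounded size. We determine the cost of asking for both properties. Consider sums of independent terms with at most $m$ atoms each and $K$ atoms in all, and measure error by total variation on $N$ observations, in the worst case over observation models. For $m=1$ the error is at least of order $1/K$. For each $m\ge2$ and fixed $N$, we show that the optimal error is
$$\exp\{-\Theta(K^{m/(m+2)}\log K)\}.$$
The lower bound holds for every homogeneous CRM and likelihood with a finite, positive expected number of observed traits. The upper bound covers the beta–Bernoulli and gamma–Poisson processes with any discount. For light-tailed CRMs with standard likelihoods, we determine the required number of atoms up to constants, jointly in $N$ and small error. We also find the exact multiples of $\log N$ at which the optimal error changes order.

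## 1. Introduction

Bayesian nonparametric models describe each data point through traits drawn from an infinite pool, such as the topics of a document. The traits and their rates are commonly given a CRM prior. Since a computer can hold only finitely many of them, the prior is often replaced by a finite sum of simple random terms.

Campbell, Huggins, How and Broderick (2019) organized such sums into two classes and bounded their truncation error. *Series representations* fix the number of atoms, and hence the dimension of the parameter, at the price of dependence between terms. *Superposition representations* have independent terms, each with a Poisson number of atoms. For the undiscounted beta and gamma processes, both classes achieve exponentially decaying error. It is natural to ask how much of this accuracy survives if the terms must be both independent and of bounded size.

Existing answers concern one atom per term. Lee, Miscouridou and Caron (2023) and Nguyen et al. (2024) construct approximations with $K$ i.i.d. atoms. The latter prove error bounds of order $1/K$, up to logarithms, for a class of models without power laws, and a $1/K$ lower bound for their beta–Bernoulli approximation. This barrier is familiar from Poisson approximation (Barbour and Hall, 1984): a sum of independent indicators has smaller variance than mean.

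We show that the barrier disappears once atoms come in pairs, and we find what replaces it.

1. We determine, up to constants depending only on $m\ge2$, how large the total range of independent $\{0,\dots,m\}$-valued variables must be for their sum to be within $\varepsilon$ of $\mathrm{Poiss}(\Lambda)$. The result covers all $\Lambda\ge1$ and $\varepsilon\le1/4$ (Theorem 4.1).
2. We deduce matching bounds for CRMs (Theorems 4.3 and 4.4). In the undiscounted gamma–Poisson process, error $1/N$ requires at least order $N$ independent atoms. With independent pairs the optimal order is $(\log N)^2$. No fixed term size attains the order $\log N$ of Campbell et al.
3. For light-tailed models and $K$ proportional to $\log N$, we locate exactly the thresholds at which the optimal error changes order (Theorem 4.5).

To our knowledge these results are new for every $m\ge2$. They draw on several known ideas:

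- Controlling Bernoulli sums through the power sums of their parameters goes back at least to Roos (2000) and Daskalakis and Papadimitriou (2015).
- Lemma 3.3 adapts the equal-weight quadrature criterion of Kane (2015), combined with Bernstein's inequality as in Gilboa and Peled (2017).
- Michelen and Sahasrabudhe (2019) use zero-free sectors of generating functions to prove normal approximation. We use a related positivity property to obstruct Poisson approximation.

Section 2 gives background. Section 3 defines the approximations, Section 4 analyzes their error, and Section 5 compares them with existing representations. Proofs are in the appendices.

## 2. Background

### 2.1. CRMs and approximation error

Let $\nu$ be a measure on $\mathbb R_+$ with $\int\min(1,\theta)\,\nu(d\theta)<\infty$. Write $\Theta=\sum_k\theta_k\delta_{\psi_k}\sim\mathrm{CRM}(\nu)$ when the rates $\theta_k$ form a Poisson process with intensity $\nu$. In all random measures below, the locations $\psi_k$ are i.i.d. from a diffuse law $G$, independently of the rates.

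Given $\Theta$, observation $X_i$ assigns to each $\psi_k$ an independent count with law $h(\cdot\mid\theta_k)$, where $h(0\mid0)=1$. The number of distinct traits in $X_{1:N}$ is then Poisson with mean
$$\Lambda_N=\int\bigl(1-h(0\mid\theta)^N\bigr)\,\nu(d\theta).$$
We assume throughout that $0<\Lambda_1<\infty$.

Let $Z_{1:N}$ be generated in the same way from an approximation $\Theta'$. The *error* of $\Theta'$ is $d_{\rm TV}(X_{1:N},Z_{1:N})$. Campbell et al. pass each $X_i$ through a further observation kernel, and their bounds hold for every kernel. Our error is the supremum of theirs over kernels, by data processing and approximation with finite-valued summaries.

### 2.2. Light-tailed models

We call a model *light-tailed* if both of the following hold:

- $\nu$ has a density with $\theta\nu(\theta)\to c_\nu\in(0,\infty)$ as $\theta\to0$;
- $h$ is the Poisson, Bernoulli, negative binomial or odds Bernoulli likelihood, parametrized as in Campbell et al.

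These likelihoods satisfy $1-h(0\mid\theta)\asymp\min(1,\theta)$. They also extend analytically to complex $|\theta|\le1/2$, where
$$\sum_x|h(x\mid\theta)|\le e^{B|\theta|}\tag{2.1}$$
for some constant $B$.

Our running example is the gamma–Poisson process, with
$$\nu(d\theta)=\frac{\gamma\lambda^{1-d}}{\Gamma(1-d)}\theta^{-1-d}e^{-\lambda\theta}\,d\theta,\qquad 0\le d<1.$$
It is light-tailed when $d=0$, with $c_\nu=\gamma\lambda$.

## 3. Block approximations

### 3.1. Definition and two obstructions

An *$m$-block approximation with budget $K$* is a sum of independent random measures whose $k$th term has at most $m_k$ atoms, where $1\le m_k\le m$ and $\sum_km_k\le K$. The rates within a term may have any joint law. Let $E_m(N,K)$ be the infimum of the error over this class, and let $K_m(N,\varepsilon)$ be the least budget that achieves error at most $\varepsilon$.

These approximations cannot come from an exact representation with bounded independent terms. In such a representation, the number of rates above a threshold in one term would be a bounded independent summand of a Poisson variable. By Raikov's theorem it would be constant, hence zero. We therefore allow the terms to depend on $N$ and $K$.

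Two natural restrictions force polynomial error.

**Proposition 3.1.**
(a) There is $c>0$, depending on $\nu$ and $h$, such that $E_1(N,K)\ge c/K$ for all $N,K\ge1$.
(b) For fixed $N$ and $m$, there is $c>0$ such that every $m$-block approximation with identically distributed terms has error at least $cK^{-m}$.

The general problem reduces to one about integers. An *$m$-block sum with budget $K$* is a sum of independent $S_k\in\{0,\dots,m_k\}$, with $m_k$ as above.

**Lemma 3.2 (Reduction to counts).**
(a) An $m$-block approximation with error $\varepsilon$ yields an $m$-block sum with the same budget within total variation $\varepsilon$ of $\mathrm{Poiss}(\Lambda_N)$.
(b) Suppose $\mathrm{CRM}(\nu')$ has error $\delta$ and $\nu'(\mathbb R_+)\le M$. An $m$-block sum within $\varepsilon$ of $\mathrm{Poiss}(M)$ yields an $m$-block approximation with the same budget and error at most $\delta+\varepsilon$.

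### 3.2. The gated construction

From now on $m\ge2$ and $a=1/m$. In our construction, one coin switches on all $m$ candidate atoms of a term, and each candidate is then kept with probability $q$:
$$S=\sum_{k=1}^TB_kC_k,\qquad B_k\sim\mathrm{Bern}(s_k),\quad C_k\sim\mathrm{Binom}(m,q).\tag{3.1}$$
All these variables are independent. The shared coin supplies the variance that single atoms lack. The thinning hides the fact that the number of candidates is a multiple of $m$.

To choose the $s_k$, define
$$\mu(ds)=\frac{a\sin\pi a}{\pi}\,s^{-1-a}(1-s)^{a-1}\,ds,\qquad0<s<1.$$
The measure $ms\,\mu(ds)$ is the $\mathrm{Beta}(1-a,a)$ law. Comparing Taylor coefficients therefore gives
$$\int\log(1+sy)\,\mu(ds)=(1+y)^a-1,\qquad|y|<1.\tag{3.2}$$
The generating function of $S$ is $\prod_k(1+s_ky)$ with $y=(1-q+qz)^m-1$. If we could take $\sum_k\delta_{s_k}=R\mu$, then (3.2) would give the $\mathrm{Poiss}(Rq)$ generating function near $z=1$.

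We instead match $J$ moments. The cost is governed by the increasing sequence
$$\kappa_m(2k+1)=\prod_{i=1}^k\frac{im+1}{im-1},\qquad\kappa_m(2k)=\frac{km}{km-1}\,\kappa_m(2k-1).$$
In particular $\kappa_m(1)=1$ and $\kappa_2(J)=J$. Taking logarithms shows that $\kappa_m(J)\asymp J^{2/m}$, with absolute constants.

**Lemma 3.3 (Gate probabilities).** For $J\ge1$ and $R\ge5m^2J$, there are $s_1,\dots,s_T\in[0,1]$ with
$$\sum_ks_k^j=R\int s^j\,d\mu\qquad(1\le j\le J)\tag{3.3}$$
and $mT\le R\kappa_m(J)+5m^2J\kappa_m(12J)+m$.

**Example 3.4 (Pairs).** Let $m=2$ and let $R$ be a multiple of 6. Take $R/6$ gates with probability $1$ and $4R/3$ gates with probability $1/4$. Then (3.3) holds with $J=3$, and the budget is $3R$.

## 4. Error analysis

### 4.1. Poisson counts

For $\Lambda\ge1$, the function $H(x)=x(1+|\log(x/\Lambda)|)$ is increasing. With $\ell=\log(1/\varepsilon)$, put
$$n=\min\{j\in\mathbb N:H(j)\ge\ell\},\qquad\Phi_m(\Lambda,\varepsilon)=(\Lambda+n)\,n^{2/m}.$$
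Changing $x$ or $\Lambda$ by a factor $A\ge1$ changes $1+|\log(x/\Lambda)|$ by a factor of at most $1+\log A$. In particular,
$$H(Ax)\ge\frac{A}{1+\log A}\,H(x).\tag{4.1}$$
Hence $n$ and $\Phi_m$ change by bounded factors when $\Lambda$ or $\ell$ does. Two regimes will be useful:
$$n\asymp\ell\ \text{ if }\Lambda\asymp\ell,\qquad n\asymp\frac{\ell}{\log\ell}\ \text{ if }\Lambda=O(\ell^d)\text{ for a fixed }d<1.\tag{4.2}$$

**Theorem 4.1 (Optimal budget).** Let $m\ge2$, $\Lambda\ge1$ and $0<\varepsilon\le1/4$. The least budget of an $m$-block sum within $\varepsilon$ of $\mathrm{Poiss}(\Lambda)$ lies between $c\,\Phi_m(\Lambda,\varepsilon)$ and $C_m\Phi_m(\Lambda,\varepsilon)$. Here $c>0$ is absolute and $C_m$ depends only on $m$.

When the budget is proportional to $\Lambda$, the thresholds can be identified exactly.

**Theorem 4.2 (Exact thresholds).** Fix $m\ge2$, $J\ge1$ and $x$ with $\kappa_m(J)<x<\kappa_m(J+1)$. As $\Lambda\to\infty$, the distance from $\mathrm{Poiss}(\Lambda)$ to the class of $m$-block sums with budget $\lfloor x\Lambda\rfloor$ is of order $\Lambda^{-(J-1)/2}$.

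### 4.2. Completely random measures

**Theorem 4.3 (Fixed sample size).** Fix $\nu$, $h$, $N$ and $m\ge2$. There is $C$ such that, for all large $K$,
$$E_m(N,K)\ge\exp\{-CK^{m/(m+2)}\log K\}.$$
The reverse inequality holds with another positive constant in each of these cases:

1. the model is light-tailed;
2. $h$ is Bernoulli or odds Bernoulli, with any admissible $\nu$;
3. the model is gamma–Poisson with $0<d<1$.

**Theorem 4.4 (All sample sizes).** For a light-tailed model there are $c,\varepsilon_0>0$, and constants $C_m$, such that for all $m\ge2$, $N\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$c\,\Phi_m(1+\log N,\varepsilon)\le K_m(N,\varepsilon)\le C_m\Phi_m(1+\log N,\varepsilon).$$

By (4.2), $K_m(N,1/N)\asymp(\log N)^{1+2/m}$ for fixed $m$. Since $c$ does not depend on $m$, reaching error $1/N$ with $O(\log N)$ atoms forces $m\gtrsim\log\log N$.

**Theorem 4.5 (Logarithmic budgets).** For a light-tailed model, fix $m\ge2$, $J\ge1$ and $\kappa_m(J)<x<\kappa_m(J+1)$. Then
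$$E_m\bigl(N,\lfloor xc_\nu\log N\rfloor\bigr)\asymp(\log N)^{-(J-1)/2},\qquad N\to\infty.$$

**Example 4.6 (Gamma–Poisson, $d=0$).** The data use about $\gamma\lambda\log N$ traits. With independent pairs, the optimal error drops by a factor of order $\sqrt{\log N}$ as the budget passes each of $2,3,4,\dots$ times that number.

## 5. Summary of results

The table concerns the gamma–Poisson process with $d=0$. Its first two rows are upper bounds of Campbell et al. In the second row, atoms are counted in expectation.

| Approximation | Independent terms | Atoms per term | Error, $N$ fixed | Atoms for error $1/N$ |
|---|---|---|---|---|
| Bondesson | no | 1 | $\le e^{-cK}$ | $O(\log N)$ |
| Decoupled Bondesson | yes | unbounded | $\le e^{-cK}$ | $O(\log N)$ |
| Any 1-block | yes | $\le1$ | $\gtrsim1/K$ | $\gtrsim N$ |
| Best 2-block | yes | $\le2$ | $e^{-\Theta(\sqrt K\log K)}$ | $\asymp(\log N)^2$ |
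| Best $m$-block, $m\ge2$ | yes | $\le m$ | $e^{-\Theta(K^{m/(m+2)}\log K)}$ | $\asymp(\log N)^{1+2/m}$ |

## 6. Discussion

Exponential truncation bounds cannot be retained with independent terms of fixed size. For the models in Theorem 4.3, however, pairs already beat every polynomial rate, provided their laws may differ.

Several limitations remain. Our lower bounds concern the worst observation kernel, and a noisy kernel may permit smaller budgets. They do not cover normalized CRMs, in which the counts from different terms are dependent. The gate probabilities come from a fixed-point argument, and we do not analyze the cost of solving (3.3) numerically. Finally, we do not know whether $C_m$ in Theorem 4.1 can be taken independent of $m$.

## Appendix A. Technical lemmas

The first lemma shows that, near any positive point, every block sum looks like a gated sum with fractional multiplicities. This is why the gated construction is optimal.

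**Lemma A.1.** Let $P$ be the generating function of an $m$-block sum with budget $K$, and let $z_0>0$. There is a positive measure $\sigma$ on $[0,1]$, of mass at most $K/m$, such that
$$\frac{P(z_0(1+y)^a)}{P(z_0)}=\exp\int\log(1+sy)\,\sigma(ds),\qquad|y|<1.$$

*Proof.* After rescaling by $z_0$, it suffices to treat one factor $p(z)=\sum_jp_jz^j$ with nonnegative coefficients and degree $D\le m$, and to obtain mass $D/m$.

If $|\arg z|<\pi/m$, the monomials of $p$ lie in a cone of aperture less than $\pi$, so $p(z)\ne0$. For $t=\arg z\in(0,\pi/m)$,
$$\operatorname{Im}\bigl(zp'(z)\overline{p(z)}\bigr)=\sum_{i<j}(j-i)p_ip_j|z|^{i+j}\sin((j-i)t)\ge0.$$
Put $\varphi(x)=azp'(z)/p(z)$ with $z=x^a$. This function is analytic off $(-\infty,0]$, nonnegative on $(0,\infty)$, finite at $0+$, and has nonnegative imaginary part in the upper half-plane. Every such function has the form
$$\varphi(x)=bx+\int_{[0,\infty)}\frac{x}{x+t}\,\tau(dt)$$
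with $b\ge0$ and a positive measure $\tau$ (Schilling, Song and Vondraček, 2012, Theorem 6.2).

Since $\varphi(x)\to D/m$ as $x\to\infty$, we have $b=0$ and $\tau$ has mass $D/m$. Integrate $\frac{d}{dx}\log p(x^a)=\varphi(x)/x$ from $1$ to $1+y$, and substitute $s=1/(1+t)$. ∎

The next lemma is an instance of the classical Chebyshev–Markov extremal argument.

**Lemma A.2.** For each $J\ge1$:

(a) some positive measure $\mu_J$ on $(0,1]$ has mass $\kappa_m(J)/m$ and the same moments of orders $1,\dots,J$ as $\mu$;

(b) some polynomial $g(s)=\sum_{j=1}^Jg_js^j$ satisfies $g\le1$ on $[0,1]$, $\int g\,d\mu=\kappa_m(J)/m$ and $\sum_j|g_j|\le12^J$.

*Proof.* Let $\beta$ be the $\mathrm{Beta}(1-a,a)$ law and $k=\lfloor J/2\rfloor$. For even $J$, let $\beta_J$ be the $k$-point Gauss rule for $\beta$. For odd $J$, let it be the Gauss–Radau rule with $k$ interior nodes and a node at $1$. Both rules have positive weights and are exact to degree $J-1$. Their interior nodes are the zeros of the Jacobi polynomial
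$$Q(s)=\sum_{j=0}^k(-1)^j\binom kj\frac{(J-k)_j}{(1-a)_j}\,s^j,$$
where $(x)_j$ is the rising factorial (Szegő, 1975). Then $\mu_J=as^{-1}\beta_J$ has the required moments.

To compute its mass, use
$$\int s^{j-1}d\beta=\frac{(1-a)_{j-1}}{(j-1)!},\qquad\int s^{j-1}(1-s)\,d\beta=\frac{a(1-a)_{j-1}}{j!}.$$
For $J=2k$, the function $1/s$ agrees at the nodes with the polynomial $(1-Q)/s$. Hence
$$\int\frac{d\beta_J}{s}=\sum_{j=1}^k\frac{(-1)^{j-1}k\,(k+j-1)!}{(k-j)!\,j!\,(j-1)!\,(j-a)}=\frac{k\prod_{i=1}^{k-1}(i+a)}{\prod_{i=1}^k(i-a)}.$$
For $J=2k+1$, it agrees with $1+(1-s)(1-Q)/s$. Hence
$$\int\frac{d\beta_J}{s}=1+a\sum_{j=1}^k\frac{(-1)^{j-1}(k+j)!}{(k-j)!\,j!^2\,(j-a)}=\prod_{i=1}^k\frac{i+a}{i-a}.$$
In each display, the last equality follows by comparing residues at $a=1,\dots,k$ and the value at $a=\infty$ or $a=0$, respectively. This proves (a).

For (b), take $g=1-Q^2$ for even $J$ and $g=1-(1-s)Q^2$ for odd $J$. Then $g=1$ at every node, so $\int g\,d\mu=\int g\,d\mu_J$ is the mass of $\mu_J$. Since $(1-a)_j\ge2^{-j}j!$ and $(J-k)_j/j!\le4^k$, the absolute coefficients of $Q$ sum to at most $12^k$. ∎

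**Proof of Lemma 3.3.** Put $R_0=5m^2J$ and
$$\sigma_0=(R-R_0)\mu_J+R_0\mu_{12J}+b\delta_0,$$
where $b\in[0,1)$ makes the total mass an integer $T$. This measure has the moments in (3.3), and $T$ obeys the stated bound. It remains to replace $\sigma_0$ by $T$ unit masses.

*Step 1.* We claim that every polynomial $f$ of degree at most $J$ that is nonnegative on $[0,1]$ satisfies
$$\int f\,d\sigma_0\ge\int_0^1f\,ds+\frac12\int_0^1|f'|\,ds.\tag{A.1}$$
Let $\omega$ be the arcsine law, that is, the law of $s=\sin^2(\phi/2)$ for uniform $\phi\in[0,\pi]$. Put $I=\int f\,d\omega$. As a function of $\phi$, $f$ is a cosine polynomial of degree at most $J$. Bernstein's $L^1$ inequality gives $\int_0^1|f'|\le\pi JI$, and $\int_0^1f\le\pi I/2$. So the right side of (A.1) is at most $\pi JI$.

Each Fourier coefficient of $f$ has modulus at most $I$, so $f\le(2J+1)I$. The region $\phi\ge\pi/(4J+2)$ therefore contributes at least half of $I$. With $r=8J+4$, define
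$$u(s)=1-\left(\frac{\sin(r\phi/2)}{r\sin(\phi/2)}\right)^2.$$
This is a polynomial in $s$ of degree $r-1$. It satisfies $u(0)=0$ and $0\le u\le1$, and $u\ge3/4$ on that region.

Comparing densities gives $\mu\ge a\sin(\pi a)\,\omega\ge2m^{-2}\omega$. Since $fu$ vanishes at $0$ and has degree at most $12J$,
$$\int f\,d\sigma_0\ge R_0\int fu\,d\mu_{12J}=R_0\int fu\,d\mu\ge5m^2J\cdot\frac2{m^2}\cdot\frac38I\ge\pi JI.$$

*Step 2.* Let $\mathcal M$ be the set of measures on $[0,1]$ of mass $T$ that dominate Lebesgue measure. It is nonempty, convex and weakly compact. For $\sigma\in\mathcal M$, put
$$s_k(\sigma)=\min\{s:\sigma[0,s]\ge k-\tfrac12\},\qquad\hat\sigma=\sum_{k=1}^T\delta_{s_k(\sigma)}.$$
Distribution functions in $\mathcal M$ are strictly increasing, so $\sigma\mapsto\hat\sigma$ is weakly continuous. Those of $\sigma$ and $\hat\sigma$ differ by at most $1/2$, so $|\int f\,d(\sigma-\hat\sigma)|\le\frac12\int|f'|$.

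By (A.1), the functional
$$f\mapsto\int f\,d(\sigma_0+\sigma-\hat\sigma)-\int_0^1f\,ds$$
is nonnegative on nonnegative polynomials of degree at most $J$. By the Riesz extension theorem, a positive measure represents it. Adding Lebesgue measure gives some $\sigma'\in\mathcal M$ whose moments of orders $0,\dots,J$ equal those of $\sigma_0+\sigma-\hat\sigma$.

The correspondence taking $\sigma$ to the set of all such $\sigma'$ has nonempty convex values and closed graph. It has a fixed point by the Kakutani–Fan–Glicksberg theorem. At that point $\hat\sigma$ and $\sigma_0$ have the same moments up to order $J$. ∎

**Lemma A.3.** Let $\Lambda\ge1$ and $q=\Lambda/R\le q_0<1$. If (3.3) holds, the gated sum (3.1) satisfies
$$d_{\rm TV}(S,\mathrm{Poiss}(\Lambda))\le R\left(C_*q\min\{1,\sqrt{J/\Lambda}\}\right)^{J+1},$$
where $C_*$ depends only on $m$ and $q_0$.

*Proof.* Constants below depend only on $m$ and $q_0$. Let $z=e^{\eta+it}$, with $\eta=\pm\Lambda^{-1/2}$ and $|t|\le\pi$. Put $w=1-q+qz$ and $y=w^m-1$. The two generating functions are $P(z)=\prod_k(1+s_ky)$ and $e^{R(w-1)}$.

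Both have modulus at most $W=\exp\{Ra(|w|^m-1)\}$. For the first, use $\sum_ks_k=Ra$. For the second, use $|w|-1\le a(|w|^m-1)$. With $w_0=1-q+qe^\eta\in[e^{-1},e]$, we have
$$|w|^m\le w_0^{m-2}|w|^2=w_0^m-2q(1-q)e^\eta w_0^{m-2}(1-\cos t)$$
and $w_0^m\le1+mq\eta+Cq\eta^2$. Thus $W\le Ce^{\Lambda\eta-c\Lambda t^2}$.

Let $v=2me^mq(|\eta|+|t|)$, so that $|y|\le v/2$. If $v\le1$, then $|w-1|\le1/(2m)$, and so $w=(1+y)^a$ on the principal branch. By (3.2) and (3.3),
$$\Bigl|\sum_k\log(1+s_ky)-R(w-1)\Bigr|\le Ra\sum_{j>J}|y|^j\le Rv^{J+1}.$$
Since $|e^\xi-e^\zeta|\le|\xi-\zeta|\max(|e^\xi|,|e^\zeta|)$, it follows that
$$|P(z)-e^{\Lambda(z-1)}|\le2Rv^{J+1}W.$$
This bound holds trivially when $v>1$. Maximizing $v^{J+1}e^{-c\Lambda t^2/2}$ over $t$ gives
$$e^{-\Lambda\eta}|P(z)-e^{\Lambda(z-1)}|\le Ve^{-c\Lambda t^2/2},\qquad V=R\bigl(Cq\min\{1,\sqrt{J/\Lambda}\}\bigr)^{J+1}.$$

Let $D_j$ be the difference of the two probability mass functions. Parseval's identity, applied with both signs of $\eta$, gives
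$$\sum_jD_j^2e^{2|j-\Lambda|/\sqrt\Lambda}\le CV^2\Lambda^{-1/2}.$$
Since $\sum_je^{-2|j-\Lambda|/\sqrt\Lambda}\le C\sqrt\Lambda$, the Cauchy–Schwarz inequality yields $\sum_j|D_j|\le CV$. ∎

## Appendix B. Proofs for Poisson counts

### B.1. Upper bounds

For Theorem 4.1, take $q_0=1/2$, $b=\max(5m^2,eC_*)$ and $R=b(\Lambda+J)$. Then Lemmas 3.3 and A.3 apply. With $u=|\log(J/\Lambda)|$,
$$C_*q\min\{1,\sqrt{J/\Lambda}\}\le e^{-1-u/2},\qquad R\le2bJe^u.$$
The error is therefore at most $2bJe^{u-(J+1)(1+u/2)}$. This is at most $e^{-H(J)/4}$ once $J\ge J_0(m)$.

Choose an integer $A\ge\max(16,J_0)$ and set $J=An$. By (4.1), $H(J)\ge4\ell$, so the error is at most $\varepsilon$. Lemma 3.3 bounds the budget by $C_m(\Lambda+n)n^{2/m}$.

For Theorem 4.2, fix $q\in(\kappa_m(J)/x,1)$ and take $R=\Lambda/q$. For large $\Lambda$ the budget is at most $\Lambda\kappa_m(J)/q+O(1)\le\lfloor x\Lambda\rfloor$. Lemma A.3 gives error $O(\Lambda^{-(J-1)/2})$. ∎

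### B.2. A general lower bound

Let $S$ be any $m$-block sum with budget $K$ and generating function $P$. Take $\sigma$ from Lemma A.1, and put
$$\Delta_j=\int s^j\,d\sigma-\Lambda z_0\int s^j\,d\mu,\qquad F(y)=\sum_{j\ge1}\frac{(-1)^{j-1}}j\Delta_jy^j.$$
By (3.2), $F(y)$ differs by a constant from a logarithm of $P(z)e^{-\Lambda(z-1)}$ at $z=z_0(1+y)^a$. Integrating the polynomial $g\le1$ of Lemma A.2 against $\sigma$ gives
$$K\ge\Lambda z_0\kappa_m(J)-m12^J\max_{j\le J}|\Delta_j|.\tag{B.1}$$

Suppose that $\rho,\delta\le1/2$ and
$$|P(z)e^{-\Lambda(z-1)}-1|\le\delta\qquad\text{for }|z-z_0|\le\rho z_0.\tag{B.2}$$
Since $|(1+y)^a-1|\le|y|$, the principal logarithm is bounded by $2\delta$ on $|y|\le\rho$. Cauchy's estimate gives $|\Delta_j|\le2j\delta\rho^{-j}$. Therefore
$$K\ge\Lambda z_0\kappa_m(J)-2mJ\delta(12/\rho)^J.\tag{B.3}$$

### B.3. The lower bound in Theorem 4.1

Suppose $S$ is within $\varepsilon\le1/4$ of $Y\sim\mathrm{Poiss}(\Lambda)$. Then $\Pr(Y>K)\le\varepsilon$. This forces $K\ge1$ and, by Cantelli's inequality, $K>\Lambda-\sqrt\Lambda$. Hence $K\ge\Lambda/4$.

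Also $\Pr(Y=K+1)\le\varepsilon$, which gives
$$\ell\le\Lambda+(K+1)\log\frac{K+1}\Lambda\le4H(K+1).$$
By (4.1), $n\le16(K+1)$. Thus $K\gtrsim\Lambda+n$.

This proves the claim if $n$ is bounded or $m>\log n$. So assume that $m\le\log n$ and that $n$ exceeds a large absolute constant. Put $k=n-1$ and $A=e^4$. By the definition of $n$, we have $\varepsilon<e^{-H(k)}$.

*Case 1: $k\le A\Lambda$.* Take $\rho=k/(4A\Lambda)$ and $z_0=1/(1+\rho)$. The disc in (B.2) lies in the unit disc and in the half-plane $\operatorname{Re}z\ge1-2\rho$. The left side of (B.2) is thus at most $2\varepsilon e^{2\Lambda\rho}$, and we may take $\delta=2e^{-H(k)/2}$.

We have $\log(12/\rho)\le8H(k)/k$. With $J=\lfloor k/32\rfloor$, the subtracted term in (B.3) is at most $4mJe^{-k/4}\le1$.

*Case 2: $k>A\Lambda$.* Put $r=k/(A\Lambda)\in(1,k]$. We need to control $P$ on $|z|\le r$, so we first bound the tail $\tau(j)=\Pr(S\ge j)$.

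Here $\varepsilon\le(\Lambda/(ek))^k\le\Lambda^k/k!$. The sequence $\Lambda^j/j!$ is unimodal and starts at $1$, so $\varepsilon\le\Lambda^j/j!$ for all $j\le k$. Since $\Pr(Y\ge j)\le\Lambda^j/j!$,
$$\tau(j)\le2\Lambda^j/j!\qquad(0\le j\le k).$$

Next we use the stopping argument of Hoffmann-Jørgensen (1974). When the partial sums of $S$ first reach $k$, they are below $k+m$. The remaining sum is independent of the past and stochastically at most $S$. Hence
$$\tau(k+m+j)\le\tau(k)\tau(j)\qquad(j\ge0).$$

Let $U=\sum_{j\ge k}\tau(j)r^j$, a finite sum. Let $u=\tau(k)r^{k+m}$, so that $u\le2e^{-3k}k^m$. The last two displays give
$$U\le u\,(m+2e^{k/A}+U).$$
Since $m\le\log n$, this implies $U\le e^{-2k}$ for large $n$. For $|z|\le r$, therefore,
$$|P(z)-e^{\Lambda(z-1)}|\le2\varepsilon r^k+U+\sum_{j\ge k}\frac{(\Lambda r)^j}{j!}\le2e^{-2k}.$$

Take $z_0=2r/3$ and $\rho=1/2$. On the disc in (B.2) we have $|e^{\Lambda(z-1)}|\ge e^{-\Lambda}\ge e^{-k/A}$, so we may take $\delta=e^{-k}$. With $J=\lfloor k/4\rfloor$, the subtracted term in (B.3) is at most $2mJe^{-k/5}\le1$.

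In both cases $\Lambda z_0\gtrsim\Lambda+n$ and $\kappa_m(J)\gtrsim n^{2/m}$, with absolute constants. So (B.3) gives $2K\ge K+1\gtrsim\Phi_m(\Lambda,\varepsilon)$. ∎

### B.4. The lower bound in Theorem 4.2

Take $z_0=1$, and let constants depend on $m$, $J$ and $x$. Since $K\le x\Lambda$, we have $|\Delta_j|\le C\Lambda$ for all $j$. Since $x<\kappa_m(J+1)$, inequality (B.1) at order $J+1$ gives $\max_{j\le J+1}|\Delta_j|\ge c\Lambda$.

The function $f(t)=F(e^{imt}-1)$ is analytic and bounded by $C\Lambda$ on $|t|\le1/(4m)$. Its Taylor coefficients of orders $1,\dots,J+1$ are a fixed invertible triangular transform of $\Delta_1,\dots,\Delta_{J+1}$. One of them therefore has modulus at least $c\Lambda$.

Put $t_0=\Lambda^{-1/2}$. By equivalence of norms on polynomials of degree at most $J+1$, for large $\Lambda$,
$$\max_{-t_0\le t\le t_0}|f(t)|\ge c\Lambda t_0^{J+1}-C\Lambda t_0^{J+2}\ge c'\Lambda^{-(J-1)/2}.$$

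Let $\varepsilon=d_{\rm TV}(S,\mathrm{Poiss}(\Lambda))$. We may assume $\varepsilon\le1/8$. On $[-t_0,t_0]$, the function $e^{f}$ is the ratio of the two characteristic functions, and its denominator has modulus at least $e^{-1/2}$. Thus $|e^f-1|\le4\varepsilon$. Continuity and $f(0)=0$ give $|f|\le8\varepsilon$, which completes the proof. ∎

## Appendix C. Proofs for CRMs

**Proof of Lemma 3.2.** For (a), count the distinct traits in $Z_{1:N}$. The $k$th term contributes at most $m_k$, and the contributions are independent. The same statistic of $X_{1:N}$ is $\mathrm{Poiss}(\Lambda_N)$.

For (b), add mass at rate $0$ so that $\nu'$ has mass $M$. Give the $k$th term $S_k$ atoms with i.i.d. rates from $\nu'/M$. Conditionally on the total number of atoms, the result has the same law as $\mathrm{CRM}(\nu')$. The two random measures are therefore within $\varepsilon$ in total variation. ∎

**Proof of Proposition 3.1.** Let $P$ be the generating function of the count in Lemma 3.2(a), and put $\Lambda=\Lambda_N$. We may assume that the error $\varepsilon$ is below a small constant.

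(a) Write $P(z)=\prod_k(1-p_k+p_kz)$ and $t=1/(4\max(\Lambda,1))$. Then $t\sum_kp_k\ge1-P(1-t)\ge c$. Comparison with the Poisson generating function gives
$$1-C\varepsilon\le\frac{P(1-2t)}{P(1-t)^2}\le\exp\Bigl(-t^2\sum_kp_k^2\Bigr)\le e^{-c^2/K}.$$

(b) Here $P=p^T$ with $T\le K$ and $\deg p\le m$. On the unit disc $|\log P(z)-\Lambda(z-1)|\le C\varepsilon$, so $|p(z)-e^{\Lambda(z-1)/T}|\le C\varepsilon/T$. Comparing coefficients of $z^{m+1}$ gives $T^{-m-1}\le C'\varepsilon/T$. ∎

**Lower bounds in Theorems 4.3–4.5.** Let $r=\lceil1/\Lambda_1\rceil$ and $\varepsilon\le\varepsilon_0=1/(4r^2)$. Add $r$ independent copies of the count in Lemma 3.2(a). The sum has budget $rK$ and is within $r\varepsilon$ of $\mathrm{Poiss}(r\Lambda_N)$. Theorem 4.1 gives
$$rK_m(N,\varepsilon)\ge c\,\Phi_m(r\Lambda_N,r\varepsilon).$$
For fixed $N$, the right side has order $(\ell/\log\ell)^{1+2/m}$. Inverting this proves the lower bound in Theorem 4.3.

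In a light-tailed model,
$$\Lambda_N=\nu(1/N,\infty)+O(1)\sim c_\nu\log N.$$
The lower bound in Theorem 4.4 follows from the stability of $\Phi_m$ noted after (4.1). The lower bound in Theorem 4.5 follows from Lemma 3.2(a) and Theorem 4.2, applied with a slightly larger $x$. ∎

For the upper bounds we need a suitable finite $\nu'$. For a nonzero count vector $\mathbf x=(x_1,\dots,x_N)$, put
$$h_N(\mathbf x\mid\theta)=\prod_ih(x_i\mid\theta),\qquad I_\nu(\mathbf x)=\int h_N(\mathbf x\mid\theta)\,\nu(d\theta).$$
The observed traits and their count vectors form a Poisson process with intensity $I_\nu\otimes G$. Hence the error of $\mathrm{CRM}(\nu')$ is at most
$$\sum_{\mathbf x\ne0}|I_\nu(\mathbf x)-I_{\nu'}(\mathbf x)|.\tag{C.1}$$

**Upper bound in Theorem 4.5.** Let $\nu'$ be the restriction of $\nu$ to $\theta>N^{-1}(\log N)^{-J}$. Its mass is asymptotic to $c_\nu\log N$, and (C.1) is $O((\log N)^{-J})$. Apply Lemma 3.2(b) and Theorem 4.2 with a slightly smaller $x$. ∎

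**Upper bound in Theorem 4.4.** Choose $b_1\le1/4$ so that $c_\nu/2\le\theta\nu(\theta)\le2c_\nu$ on $(0,b_1]$. For an integer $D\ge1$, put $b=b_1/N$ and $\theta_0=b/(5D^2)$.

If $f$ is a polynomial of degree less than $D$, its Legendre expansion gives $\sup_{[0,b]}|f|\le D^2b^{-1}\int_0^b|f|$. Hence $\int_0^{\theta_0}|f|\le\frac14\int_{\theta_0}^b|f|$, and
$$\Bigl|\int_0^{\theta_0}f\theta\,d\nu\Bigr|\le\int_{\theta_0}^b|f|\theta\,d\nu.$$
By the Hahn–Banach theorem, there is a function $u$ with $|u|\le1$ such that $\int_0^{\theta_0}f\theta\,d\nu=\int_{\theta_0}^bf\theta u\,d\nu$ for all these $f$.

Let $\nu'$ be $0$ on $[0,\theta_0]$, $(1+u)\nu$ on $(\theta_0,b]$, and $\nu$ above $b$. On $(0,b]$ it has the same moments of orders $1,\dots,D$ as $\nu$. Its mass is $O(1+\log N+\log D)$.

By (2.1) and Cauchy's estimate on $|\theta|=1/(2N)$, the $j$th Taylor coefficient of $h_N(\cdot\mid\theta)$ has $\ell^1$ norm at most $e^B(2N)^j$. The constant coefficient vanishes for $\mathbf x\ne0$. On $[0,b]$, the remainder after degree $D$ has norm at most $4e^BN\theta2^{-D}$. So (C.1) is at most $C2^{-D}$, uniformly in $N$.

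Choose $D=O(\ell)$ so that this is at most $\varepsilon/2$. Put $L=1+\log N$. Lemma 3.2(b) and Theorem 4.1 give budget at most $C_m\Phi_m(M,\varepsilon/2)$, where $M=C(L+\log\ell)$. If $L\ge\log\ell$, then $M\asymp L$. Otherwise both $L$ and $M$ are $O(\log\ell)$, and (4.2) applies to both. In either case $\Phi_m(M,\varepsilon/2)\asymp\Phi_m(L,\varepsilon)$. ∎

**Upper bound in Theorem 4.3.** Case 1 follows from Theorem 4.4. For the other cases, it suffices to find $\nu'$ with error at most $\varepsilon/2$ and mass $O(\ell^d)$ for some $d<1$. Lemma 3.2(b), Theorem 4.1 and (4.2) then give budget $O((\ell/\log\ell)^{1+2/m})$.

In case 2 there are finitely many count vectors. Richter's theorem (1957) states that the integrals of finitely many integrable functions are reproduced by a finitely supported positive measure. It gives a fixed finite $\nu'$ for which (C.1) vanishes.

In case 3, let $\varrho=\theta e^{-N\theta}\nu$, let $\varrho_k$ be its $k$-point Gauss–Laguerre rule, and put $\nu'=\theta^{-1}e^{N\theta}\varrho_k$. The rule integrates $\theta^j$ exactly for $j<2k$. By the Gauss remainder formula, it underestimates all higher moments. With $|\mathbf x|=\sum_ix_i$, we thus have $I_{\nu'}(\mathbf x)\le I_\nu(\mathbf x)$, with equality when $|\mathbf x|\le2k$. So (C.1) is at most
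$$\sum_{j>2k}\int\frac{(N\theta)^j}{j!}e^{-N\theta}\,d\nu=O\Bigl(\bigl(\tfrac N{N+\lambda}\bigr)^{2k}\Bigr),$$
and $k=O(\ell)$ suffices.

The mass of $\nu'$ is at most $\Lambda_N+\int\theta^{-1}d\varrho_k$. The nodes of $\varrho_k$ are the zeros of
$$Q(\theta)=\sum_{j=0}^k\binom kj\frac{(-(N+\lambda)\theta)^j}{(1-d)_j}.$$
Therefore, for a constant $C$ independent of $k$,
$$\int\frac{d\varrho_k}\theta=\int\frac{1-Q}\theta\,d\varrho=C\sum_{j=1}^k\binom kj\frac{(-1)^{j-1}}{j-d}=C\int_0^1\frac{1-(1-t)^k}{t^{1+d}}\,dt=O(k^d).\qquad∎$$
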